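# Ricci Flow and the Membership Simplex of Planted Mixed-Membership Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-based clustering evolves edge lengths by Ollivier's Ricci flow and then cuts the long edges. For overlapping communities, it has been proposed to do this on the line graph. We determine what the flow computes in the planted mixed-membership block model. We assume a fixed number of communities, a positive edge probability between communities, and a permutation-invariant membership law that has pure nodes in its support and satisfies a mild mass condition. Every symmetric Dirichlet law qualifies. The random walk is held fixed, and the number of iterations tends to infinity no faster than a small power of the degree.

For dense graphs there is a sharp threshold, given by two explicit eigenvalues $\lambda$ and $\mu$. If $\lambda>\mu$, the normalized distance between any two nodes converges to the *total variation distance between their membership vectors*. If $\lambda<\mu$, it does not. With multi-step walks the threshold disappears, and convergence holds down to polylogarithmic degrees. All membership vectors, and the number of communities, can then be read off the metric. On the line graph of a dense graph with $\lambda>2\mu$, the flow computes the same distances. Cutting it at a generic fixed level returns only pairs of node clusters, and a single cluster under a Dirichlet law. The proofs rest on a rigidity theorem for Ricci flow on norms.

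## 1 Introduction

In many networks a node belongs to several communities, to different extents. The standard model for this is the mixed-membership block model (Airoldi et al., 2008). Each node carries a probability vector over the communities, and the task is to estimate these vectors from the graph.

Discrete Ricci flow offers a geometric approach to community detection. Edges between communities tend to have low curvature, so the flow stretches them until they can be cut (Ni et al., 2019). Tian, Lubberts and Weber (2025) observed that overlapping communities need not have such edges. They proposed to run the flow on the line graph, cut there, and estimate a node's memberships from the clusters of its incident edges. Their experiments are encouraging. Their guarantee covers a symmetric family of trees with one mixed node.

This leaves a basic question. *What geometry does Ricci flow produce when many nodes, or all of them, are mixed, and does that geometry determine the memberships?*

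We answer this question for the planted model with a symmetric membership law. Under the conditions below, the graph collapses onto the set of membership vectors, a subset of the probability simplex. The limiting metric is total variation, and it has constant Ollivier curvature. The total variation distance from a vector $x$ to the $l$-th vertex of the simplex is $1-x_l$. Thus the memberships of a node are its distances to the corners, subtracted from one.

### 1.1 Overview and Summary of Contributions

All results assume the model of sec. 2.1 and a walk that does not change with the weights. The results on graphs hold up to a number of iterations that is a small power of the degree.

1. We prove that Ricci flow on the simplex drives every norm to a transportation norm, and every permutation-invariant norm to a multiple of total variation (sec. 4).
2. For the usual one-step curvature on dense graphs, we find the threshold for convergence to this geometry (sec. 5.1).
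3. For multi-step curvature, we prove convergence with a polynomial rate and no threshold. Degrees may be polylogarithmic and boundedly heterogeneous (sec. 5.2).
4. In both convergent cases, we obtain uniformly consistent estimates of all memberships, without knowing the number of communities (sec. 5.3).
5. For dense graphs with $\lambda>2\mu$, we find the limit of the flow on the line graph, and the clusters that cutting produces (sec. 6).

## 2 Mixed-Membership Clustering on Graphs

### 2.1 Mixed-Membership Community Structure

Fix $k\ge2$. Let $\Delta\subset\mathbb R^k$ be the probability simplex, with vertices $e_1,\dots,e_k$, and let $H=\{z:\sum_l z_l=0\}$. We write $\|z\|=\frac12\sum_l|z_l|$ for the total variation norm and $|z|$ for the Euclidean norm. The vectors $e_l-e_j$, $l\ne j$, are the *roots*.

Let $\pi$ be a probability measure on $\Delta$ with support $S$. We assume throughout:

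- **(A1)** $\pi$ is invariant under permutations of the coordinates.
- **(A2)** $S$ contains the vertices of $\Delta$.
- **(A3)** For some $c>0$ and $\beta\ge0$, each ball of radius $s\le1$ centered in $S$ has mass at least $cs^\beta$.

Symmetric Dirichlet laws satisfy all three conditions. Under them every node is mixed. Condition (A3) is automatic when $S$ is finite.

**Definition 2.1 (Planted model).** Fix $0<q<p<1$ and $\theta_0\in(0,1]$, and put $\Omega(x,y)=q+(p-q)\langle x,y\rangle$. Let $D\le n$ and $\theta_v\in[\theta_0,1]$ be deterministic. The graph $G$ has a node set $V$ of size $n$, with independent memberships $X_v\sim\pi$. Given these, distinct nodes $u,v$ are joined independently with probability
$$\frac Dn\,\theta_u\theta_v\,\Omega(X_u,X_v).$$
The *dense model* is the case $D=n$, $\theta\equiv1$.

Put $\mathrm{tv}(u,v)=\|X_u-X_v\|$, and
$$\bar p=q+\frac{p-q}k,\qquad \varsigma=\frac12\int(y_1-y_2)^2\,\pi(dy),\qquad \lambda=\frac{(p-q)\varsigma}{\bar p}\in(0,1).$$
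Let $\mu$ be the top eigenvalue of the operator
$$Rf(x)=\frac1{\bar p}\int\Omega(x,y)\bigl(1-\Omega(x,y)\bigr)f(y)\,\pi(dy).$$
The kernel is strictly positive, so $\mu$ has a strictly positive eigenfunction $f$. It is a quadratic polynomial, since it lies in the range of $R$.

Constants $c,C>0$ depend only on $k,\pi,p,q,\theta_0$ unless stated otherwise. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.2 Ricci Flow and Line Graphs

Let $d$ be a pseudo-metric and $\nu$ a signed measure of total mass zero. We write $W_d(\nu)$ for the least cost of transporting $\nu^+$ to $\nu^-$. By Kantorovich duality, this is the supremum of $\nu(\phi)$ over 1-Lipschitz functions $\phi$. In particular, $W_d(m-m')$ is the Wasserstein-1 distance between $m$ and $m'$.

**Definition 2.2 (Ricci flow).** On a connected graph $\Gamma$, let $m_a$ be the law of simple random walk after $\ell$ steps from $a$. Start from edge weights $w_0\equiv1$, let $d_t$ be the shortest-path distance for $w_t$, and set
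$$w_{t+1}(a,b)=W_{d_t}(m_a-m_b)=\bigl(1-\kappa_t(a,b)\bigr)\,d_t(a,b)\qquad(a\sim b).$$
Here $\kappa_t$ is Ollivier's curvature. We write $\bar d_t=d_t/\operatorname{diam}d_t$ and $\bar w_t=w_t/\max w_t$.

For $\ell=1$ this is the flow of Tian et al. with step size one and uniform neighborhood measures. The update is homogeneous, so renormalizing between iterations does not affect $\bar d_t$ or $\bar w_t$.

We take $\Gamma$ to be $G$ or its line graph $L(G)$. The *ends* of an edge $uv$ of $G$ are $u$ and $v$. The *ends* of an edge $\{uy,yv\}$ of $L(G)$ are also $u$ and $v$.

### 2.3 Curvature-based Membership Estimation

**Algorithm 1.**

1. Run the flow on $G$ for $T$ iterations, and compute $A(v)=\frac1n\sum_u\bar d_T(v,u)$.
2. Let $\hat k$ be the integer nearest to $1/(1-\max_vA(v))$.
3. For $l=1,\dots,\hat k$, let $v_l$ maximize $A$ among the nodes at $\bar d_T$-distance more than $1/2$ from each of $v_1,\dots,v_{l-1}$.
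4. Return $\hat X_{vl}=1-\bar d_T(v,v_l)$.

## 3 Related Work

**Ricci flow.** The flow is due to Ollivier (2009), and Ni et al. (2019) applied it to clustering. Gosztolai and Arnaudon (2021) used diffusions over longer times to define curvature. Bai et al. (2020) proved existence and uniqueness in continuous time. Li and Münch (2024) proved convergence, with surgery, to constant curvature on a fixed finite graph. These results do not identify the limit on a random graph. Völlering (2017) studied constant-curvature metrics for Markov chains. He bounds them by differences and sums of an eigenfunction, and our barriers have the same shape.

The closest random-graph analysis we know is that of Kotharkar (2026). It treats two disjoint blocks and a fixed number of reweighting steps, with the transport metric held fixed. We know of no earlier consistency theorem for Ricci flow in a random mixed-membership model.

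**Mixed membership.** Spectral and moment methods are well developed (Jin et al., 2017; Hopkins and Steurer, 2017; Mao et al., 2021). They achieve better rates and sparsity conditions than those proved here. Our subject is the behavior of the flow.

**Line graphs.** Edge clustering goes back to Evans and Lambiotte (2009) and Ahn et al. (2010). Fortunato and Hric (2016) report experiments in which line graphs bring no advantage. Corollary 6.2 proves a statement of this kind for Ricci flow.

**Tools.** We use reflection coupling (Lindvall and Rogers, 1986) and the description of transportation norms by root polytopes (see Vershik, 2014). Transport along matchings in random graphs appears in Lin et al. (2011). Lemma B.1 uses a path expansion like that of Erdős et al. (2013), and Lemma C.3 uses the extension argument from zero-one laws (Fagin, 1976).

## 4 Discrete Curvature on the Membership Simplex

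### 4.1 Formal Definition

A random neighbor of a node with membership $x$ has, in the limit, membership law $\mathfrak m_x=\Omega(x,\cdot)\pi/\bar p$. For $z\in H$ put
$$\sigma_z(dy)=\varsigma^{-1}\langle z,y\rangle\,\pi(dy).$$
By (A1), the covariance of $\pi$ is $\varsigma$ times the identity on $H$. Hence
$$\sigma_z(\Delta)=0,\qquad\int y\,\sigma_z(dy)=z,\qquad\mathfrak m_x-\mathfrak m_y=\lambda\sigma_{x-y}.\tag{4.1}$$
One step of the flow therefore sends a norm $N$ on $H$ to $\lambda\,\mathcal TN$, where
$$\mathcal TN(z)=W_N(\sigma_z).$$
The map $\mathcal T$ is monotone and homogeneous. As an infimum of linear costs, it also satisfies $\mathcal T(N+N')\ge\mathcal TN+\mathcal TN'$.

Let $\hat N$ be the largest norm that agrees with $N$ on the roots. Its unit ball is the convex hull of the vectors $(e_l-e_j)/N(e_l-e_j)$. It is the transportation norm on $k$ points with distances $N(e_l-e_j)$. If these distances all equal $a$, then $\hat N=a\|\cdot\|$.

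**Lemma 4.1.** *For every norm $N$, $\mathcal TN$ is a norm and $N\le\mathcal TN\le\hat N$.*

*Proof.* Duality shows that $\mathcal TN$ is a seminorm. Any plan $\gamma$ from $\sigma_z^+$ to $\sigma_z^-$ has $\int(y-y')\,d\gamma=z$, so it costs at least $N(z)$.

If $z=e_l-e_j$, exchanging coordinates $l$ and $j$ maps $\sigma_z^+$ to $\sigma_z^-$. Every displacement $y-y'$ of this plan is a positive multiple of $z$, so its cost is exactly $N(z)$. Thus $\mathcal TN=N$ on the roots. ∎

In particular, $W_{\|\cdot\|}(\mathfrak m_x-\mathfrak m_y)=\lambda\|x-y\|$. Total variation has constant curvature $1-\lambda$.

### 4.2 Rigidity

**Theorem 4.2.** *Under (A1)–(A3), for every norm $N$ on $H$ there is a constant $C_N$ such that*
$$\bigl(1-C_N\,t^{-1/(2\beta+5)}\bigr)\hat N\le\mathcal T^tN\le\hat N\qquad(t\ge1).$$
*In particular, the norms fixed by $\mathcal T$ are exactly the transportation norms.*

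The mechanism is that mass near a corner of the simplex cannot move in all directions.

**Lemma 4.3.** *If $z\in H$, $|z|=1$, and $z$ is at Euclidean distance at least $\varepsilon$ from every line spanned by a root, then $(\mathcal T|\cdot|)(z)\ge1+c\varepsilon^{2\beta+4}$.*

*Proof.* If $z$ has at most one coordinate above $s$ and at most one below $-s$, then it is within $Cs$ of a root line. After permuting coordinates and changing sign, we may therefore assume $z_1,z_2\ge s:=c\varepsilon$.

Consider the points $y\in\Delta$ with $|y-e_1|\le s^2/4$. They satisfy $\langle z,y\rangle\ge s/2$. By (A2) and (A3), their $\sigma_z^+$-mass is at least $cs^{2\beta+1}$.

A plan sends such a point to points $y'$ with $\langle z,y'\rangle<0$. Then $|y-y'|\ge s/2$, while $y_2-y_2'\le s^2/4$. The unit vector $\hat y=(y-y')/|y-y'|$ thus has $\hat y_2\le s/2$, and
$$|y-y'|-\langle z,y-y'\rangle=\tfrac12|y-y'|\,|\hat y-z|^2\ge s^3/16.$$
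The left side is nonnegative for every pair, and $\langle z,y-y'\rangle$ integrates to one. Integrating proves the lemma. ∎

*Proof of Theorem 4.2.* The upper bound follows from Lemma 4.1. Constants may now depend on $N$, and we may assume that $t$ is large.

The norms $N$ and $\hat N$ agree on root lines. For a suitable $C$ and all small $\varepsilon$, the norm $\tilde N=(1-C\varepsilon)\hat N$ is therefore at most $N$ on unit vectors within $\varepsilon$ of a root line. Using Lemma 4.3 for the other unit vectors gives
$$\tilde N-N\le C'\varepsilon^{-(2\beta+4)}\bigl(\mathcal T|\cdot|-|\cdot|\bigr).$$
Choose $\varepsilon$ with $t=C'\varepsilon^{-(2\beta+5)}$, and let $F_i=(1-\frac it)N+\frac it\tilde N$. Superadditivity and Lemma 4.1 give
$$\mathcal T\bigl(F_i+\varepsilon|\cdot|\bigr)\ge F_i+\varepsilon\,\mathcal T|\cdot|\ge F_{i+1}+\varepsilon|\cdot|.$$
Hence $\mathcal T^t(N+\varepsilon|\cdot|)\ge\tilde N$. Since $N+\varepsilon|\cdot|\le(1+C\varepsilon)N$, the lower bound follows. ∎

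**Remark 4.4.** Condition (A2) cannot simply be dropped. If $\pi$ is rotation invariant about the center of $\Delta$, the reflection in Lemma 4.1 works in every direction, and every norm is fixed.

## 5 Ricci Flow on the Graph

### 5.1 Dense Graphs

**Theorem 5.1 (Sharp threshold).** *Consider the dense model under (A1)–(A3), and the flow on $G$ with $\ell=1$. There is $c>0$ such that the following holds whenever $T=T_n\to\infty$ and $T\le n^c$.*

1. *If $\lambda>\mu$, then in probability*
$$\max_{u,v}\bigl|\bar d_T(u,v)-\|X_u-X_v\|\bigr|\to0.$$
*Also, for each $\varepsilon>0$, $\kappa_T\to1-\lambda$ in probability, uniformly over edges with $\mathrm{tv}(u,v)\ge\varepsilon$.*
2. *If $\lambda<\mu$, then with high probability $\bar d_T(u,v)\ge c$ for all $u\ne v$.*

The full proof is in Appendix C. Two nodes with equal memberships still have different neighbors, and the distance this creates evolves under $R$. It shrinks at rate $\mu$, while membership distances shrink at rate $\lambda$. When the first rate is faster, we show that the rescaled metric converges to a norm fixed by $\mathcal T$. Theorem 4.2 then identifies this norm.

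The threshold concerns the geometry of the flow. It is not a limit on estimation by other methods.

**Example 5.2.** Let $k=2$, $p=0.9$ and $q=0.1$. Let a fraction $\pi_o\in(0,1)$ of the nodes have membership $(\frac12,\frac12)$, and let the others be pure. Then $\lambda=0.8(1-\pi_o)$, and $\mu$ is the top eigenvalue of
$$\begin{pmatrix}0.18(1-\pi_o)&0.5\pi_o\\0.5(1-\pi_o)&0.5\pi_o\end{pmatrix}.$$
Thus $\lambda>\mu$ exactly when $\pi_o<31/66$, and $\lambda>2\mu$ exactly when $\pi_o<11/56$.

### 5.2 Sparse Graphs

A longer walk forgets which individual neighbors a node has, but retains the signal of its membership. This removes the threshold.

**Theorem 5.3.** *Under (A1)–(A3) there are $c,C>0$ with the following property. Suppose that $D\ge(\log n)^C$ and $2\log n/\log D\le\ell\le\log n$. Then with high probability the flow on $G$ satisfies*
$$\max_{u,v}\bigl|\bar d_T(u,v)-\|X_u-X_v\|\bigr|\le C\,T^{-1/(2\beta+5)}\qquad\text{for all }2\le T\le D^c.$$

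In the dense model, $\ell=2$ suffices. No correction for the unknown $\theta_v$ is needed.

The proof, in Appendix B, shows that the rescaled $d_T$ tracks the norm $\mathcal T^{T-1}M$, where $M(z)=\sigma_z^+(\Delta)$. For a Dirichlet law with $k\ge3$, the norm $M$ is strictly convex, so it is not a multiple of total variation. A single curvature computation therefore does not give the limiting geometry.

### 5.3 Recovering the Memberships

**Corollary 5.4.** *Assume the setting of Theorem 5.1(1), or that of Theorem 5.3 with $T\to\infty$ and $T\le D^c$. Then Algorithm 1 returns $\hat k=k$ with high probability. Up to one permutation of the communities, $\max_{v,l}|\hat X_{vl}-X_{vl}|\to0$ in probability.*

*Proof.* By the uniform law of large numbers, $1-A(v)=\Phi(X_v)+o(1)$ uniformly in $v$, where
$$\Phi(x)=\sum_l\int\min(x_l,y_l)\,\pi(dy)\ge\sum_l\int x_ly_l\,\pi(dy)=\frac1k.$$
Equality holds at the vertices. If $x\in S$ is not a vertex, then $x_l\in(0,1)$ for some $l$, and $y_l\in(0,1)$ with positive probability. The inequality is then strict.

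By (A2) there are nodes within $o(1)$ of every vertex, so $\hat k=k$. By compactness and induction on $l$, each $X_{v_l}$ is within $o(1)$ of a vertex not yet used. Finally, $1-\|x-e_l\|=x_l$. ∎

## 6 Ricci Flow on the Line Graph

**Theorem 6.1.** *Consider the dense model under (A1)–(A3) with $\lambda>2\mu$, and the flow on $L(G)$ with $\ell=1$. There is $c>0$ such that, if $T\to\infty$ and $T\le n^c$, then in probability*
$$\max_{\{uy,\,yv\}}\bigl|\bar w_T(uy,yv)-\|X_u-X_v\|\bigr|\to0.$$

The proof is in Appendix C. The limiting weight does not depend on the shared node $y$. This determines what cutting can achieve.

For $\omega>0$, join points of $S$ at distance at most $\omega$, and let $S_1,\dots,S_m$ be the components. Call $\omega$ *generic* if all nearby values give the same partition. Only countably many values are not generic, and none if $S$ is connected.

**Corollary 6.2.** *In the setting of Theorem 6.1, fix a generic $\omega$ and delete the edges of $L(G)$ with $\bar w_T>\omega$. With high probability, the remaining components are exactly the $m(m+1)/2$ sets*
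$$\{uv\in E(G):X_u\in S_i,\ X_v\in S_j\},\qquad i\le j.$$
*For a Dirichlet law, every fixed positive cut-off gives a single cluster.*

*Proof.* A retained edge of $L(G)$ has both ends in one class $S_i$. So the displayed sets are not joined to each other.

Conversely, take edges $uv$ and $u'v'$ with $X_u,X_{u'}\in S_i$ and $X_v,X_{v'}\in S_j$. By genericity and compactness, points in one class are joined by chains in $S$ of bounded length with steps at most $\omega-\varepsilon$, for some $\varepsilon>0$. Property (R4) in Appendix A supplies nodes near any point of $S$ with any bounded set of prescribed neighbors. In particular, each displayed set is nonempty.

Keeping $v$ fixed, move $u$ along a chain to a node $u''$ with membership near $X_{u'}$, chosen adjacent also to $v'$. Keeping $u''$ fixed, move $v$ along a chain to $v'$. Then replace $u''$ by $u'$. By Theorem 6.1, each move is a retained edge. ∎

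In Example 5.2 with $\pi_o<11/56$, a fixed cut-off below $1/2$ gives six clusters, and one above $1/2$ gives a single cluster. Algorithm 1 recovers the two communities and all memberships.

## 7 Discussion

In the regimes treated here, Ricci flow encodes overlapping communities in a metric of constant curvature. Measuring distances in this metric recovers the memberships, and the line graph is not needed.

These results do not conflict with the experiments of Tian et al. Most of their synthetic mixed-membership benchmarks have one mixed node and $q=0$, and their neighborhood measures may change with the weights. We cover neither feature.

Several cases remain open. They include the critical point $\lambda=\mu$, the exact threshold on the line graph, times beyond a small power of the degree, and models without permutation symmetry. Theorem 4.2 suggests that very long runs may drift among transportation norms, since all of them are fixed points.

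## Appendix A. Regularity of the Random Graph

Put $\delta=D^{-1/(10(\beta+k))}$. We assume $D\ge(\log n)^{60(\beta+k)}$, and consider times up to $T_{\max}=\delta^{-1/3}$.

Choose a permutation-invariant $\delta$-net $\mathcal Z\subset S$ with $|\mathcal Z|\le C\delta^{-k}\le CD^{1/10}$. Independently for each node $v$, choose a *label* uniformly among the net points within $\delta$ of $X_v$. The probability $\pi_\zeta$ of label $\zeta$ is permutation invariant. By (A3), $\pi_\zeta\ge cD^{-1/10}$. Let $\varpi$ be the probability measure on $V$ proportional to $\theta$.

**Lemma A.1.** *The following hold with high probability.*

- **(R1)** *For all $\psi$ on $\Delta$ with supremum norm and Lipschitz constant at most one, $\sum_v\varpi(v)\psi(X_v)=\pi(\psi)+O(\delta)$.*
- **(R2)** *Any two measures on $V$ of equal mass, with atoms $O(1/n)$, have a coupling with all but $O(D^{-1/3})$ of its mass on edges. In the dense model, the same holds with pairs of distinct non-adjacent nodes in place of edges.*
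- **(R3)** *Every label occurs. Any two nodes are joined by a path of $O(\log n)$ edges along which the label changes at most once.*
- **(R4)** *In the dense model, fix $j$. For all distinct $u_1,\dots,u_j$, all $I\subset\{1,\dots,j\}$ and all $\zeta$, the number of other nodes with label $\zeta$ that are adjacent to $u_i$ exactly when $i\in I$ is*
$$(1+O_j(\delta))\,n\pi_\zeta\prod_{i\in I}\Omega(X_{u_i},\zeta)\prod_{i\notin I}\bigl(1-\Omega(X_{u_i},\zeta)\bigr).$$

*Proof.* For (R1), replace memberships by labels and apply Hoeffding's inequality to each label. For (R4), use Chernoff's inequality and a union bound, noting that all the means are at least $c_jn^{9/10}$. Letting $j$ grow slowly gives one sequence of events that works for every fixed $j$.

Two given sets of at least $nD^{-1/3}$ nodes have no edge between them with probability at most $\exp(-cnD^{1/3})$. There are at most $4^n$ such pairs, so with high probability all are joined. Now take a partial coupling of maximal mass supported on edges. No edge joins the supports of the two leftover measures, so one support has fewer than $nD^{-1/3}$ nodes. This proves (R2), and the argument for non-edges is the same.

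Every label class has at least $cnD^{-1/10}$ nodes, so any two classes are joined by an edge. Each class contains a spanning Erdős–Rényi graph of mean degree at least $cD^{9/10}\ge\log^2n$. By the standard expansion bound, its diameter is $O(\log n)$ with probability $1-o(1/n)$. This gives (R3). ∎

Let $\bar X$ and $\Sigma$ be the mean and covariance of the memberships under $\varpi$, with $\Sigma$ acting on $H$. With high probability they are within $O(\sqrt{\log n/n})$ of their population values. Define
$$\sigma^n_z(v)=\langle\Sigma^{-1}z,X_v-\bar X\rangle\,\varpi(v),\qquad\Pi\phi(u)=\sigma^n_{X_u-\bar X}(\phi).$$
Then $\sigma_z^n$ has total mass zero and $\sum_v\sigma^n_z(v)X_v=z$. The operator $\Pi$ is the orthogonal projection in $L^2(\varpi)$ onto centered linear functions of the membership.

For a pseudo-metric $\rho$ on $V$, define the seminorm $N_\rho(z)=W_\rho(\sigma_z^n)\le C\operatorname{diam}(\rho)\|z\|$. For a norm $N\le C\|\cdot\|$, write $N[u,v]=N(X_u-X_v)$. Then
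$$\rho\ge N[\cdot]-b\ \Longrightarrow\ N_\rho\ge N-Cb\|\cdot\|,\tag{A.1}$$
$$|\rho-N[\cdot]|\le b\ \Longrightarrow\ |N_\rho-\mathcal TN|\le C(b+\delta)\|\cdot\|.\tag{A.2}$$
The first follows as in Lemma 4.1. The second follows from duality and (R1).

We also use a perturbation bound for operators. If $\|F^i\|\le C$ for $i\le j$, $\|B\|\le\eta$ and $j\eta\le1$, then expanding the product gives
$$\|(F+B)^j-F^j\|=O(j\eta).\tag{A.3}$$
Unless another norm is named, operators act on functions modulo constants, with norm $\operatorname{osc}\phi=\max\phi-\min\phi$. We write $P$ for the transition matrix of simple random walk on $G$.

## Appendix B. Proof of Theorem 5.3

**Lemma B.1.** *For $\ell$ as in Theorem 5.3, with high probability $\lambda^{-\ell}P^\ell=\Pi+O(\delta)$.*

*Proof.* Condition on the memberships. Let $\mathbf A$ be the adjacency matrix, $\xi=\mathbf A-\mathbb E\mathbf A$, and $b_u=\sum_v\mathbb E\mathbf A_{uv}\asymp D$. Define
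$$Q_{uv}=\frac{\mathbb E\mathbf A_{uv}}{b_u},\qquad\Xi g(u)=\frac1{b_u}\sum_v\xi_{uv}g(v),\qquad\Theta g(u)=\frac1{b_u}\sum_v\xi_{uv}g(u).$$
Then $P=(I+\Theta)^{-1}(Q+\Xi)$. Put $\eta=C_1\sqrt{\log n/D}$ with $C_1$ large. By the scalar and matrix Bernstein inequalities, with high probability $\Xi$ and $\Theta$ have $\ell^2$ operator norm at most $\eta/2$.

*Step 1: words.* Let $g$ be determined by the memberships, with $\|g\|_\infty\le1$. We claim that with high probability every word $F$ in $\Xi,\Theta$, of length $|F|$, satisfies
$$\|Fg\|_\infty\le\eta^{|F|}.\tag{B.1}$$
For $|F|>\log n$, this follows from $\|Fg\|_\infty\le\sqrt n\,(\eta/2)^{|F|}$.

For $1\le|F|\le\log n$, choose $i$ with $m=2i|F|\in[3\log n,5\log n]$. Expand $(Fg(u))^{2i}$ as a sum over $2i$ walks from $u$. Each of the $m$ steps selects a pair containing the current node. The walk crosses that pair for the letter $\Xi$, and stays put for $\Theta$.

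A term has nonzero mean only if every selected pair is selected at least twice. It then has $h\le m/2$ distinct pairs, and its mean is at most $(C/D)^m(D/n)^h$ in absolute value. There are at most $2^m$ choices for the steps at which a new pair appears. Each choice accounts for at most $n^hm^{m-h}$ terms. Since $m\le D$,
$$\mathbb E(Fg(u))^{2i}\le\bigl(C\sqrt{m/D}\bigr)^m.$$
For large $C_1$, Markov's inequality bounds the failure probability by $e^{-m}\le n^{-3}$. A union bound over nodes and words proves (B.1).

*Step 2: an adapted norm.* Put $\|g\|_*=\sup_F\eta^{-|F|}\|Fg\|_\infty$, including the empty word. Then $\|g\|_\infty\le\|g\|_*\le\|g\|_2$, and $\Xi,\Theta$ have $*$-norm at most $\eta$.

Let $\mathcal G$ be the span of the $2k$ functions $u\mapsto X_{ul}$ and $u\mapsto\theta_uX_{ul}/b_u$. Apply (B.1) to an Auerbach basis of $(\mathcal G,\|\cdot\|_\infty)$. This gives $\|g\|_*\le2k\|g\|_\infty$ on $\mathcal G$.

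Let $Q_0\phi=\varpi(\phi)+\lambda\Pi\phi$. By the estimates on $\bar X$ and $\Sigma$, the matrix $Q-Q_0$ is the sum of two terms. One has range in $\mathcal G$ and entries $O(\eta/n)$. The other is diagonal with entries $O(1/n)$, so its $*$-norm is $O(n^{-1/2})$. Therefore $E=P-Q_0$ has norm $O(\eta)$, both in $\ell^2$ and in the $*$-norm. It annihilates constants.

*Step 3: powers.* Modulo constants, $P/\lambda=\Pi+E/\lambda$. By (A.3), $(P/\lambda)^j=\Pi^j+O(\ell\eta)$ in the quotient $*$-norm for $j\le\ell$. For $\|\phi\|_\infty\le1$, telescoping gives, modulo constants,
$$(P/\lambda)^\ell\phi=(E/\lambda)^\ell\phi+\sum_{i=0}^{\ell-1}(P/\lambda)^{\ell-1-i}\,\Pi(E/\lambda)^i\phi.$$
The first term has supremum norm at most $\sqrt n(C\eta)^\ell\le\sqrt n\,D^{-2\ell/5}\le n^{-3/10}$. Moreover,
$$\|\Pi(E/\lambda)^i\phi\|_*\le Cn^{-1/2}\|(E/\lambda)^i\phi\|_2\le C(C\eta)^i.$$
So the sum equals $\Pi\phi+O(\ell\eta)$. Both errors are $O(\delta)$. ∎

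*Proof of Theorem 5.3.* Rescale $d_t$ by $\lambda^{-\ell t}$, and put $N_t=N_{d_t}$. Lemma B.1 and duality give, for all $u,v$,
$$\lambda^{-\ell}W_{d_t}(m_u-m_v)=N_t[u,v]+O(\delta\operatorname{diam}d_t).$$
The left side is a pseudo-metric that equals the new weight on every edge. It is therefore a lower bound for $d_{t+1}$. The paths in (R3) give an upper bound, and so
$$|d_{t+1}-N_t[\cdot]|\le C\delta\log n\cdot\operatorname{diam}d_t.\tag{B.2}$$

Initially, distinct nodes are at distance between $1$ and $O(\log n)$. Apply (R2) to the positive and negative parts of $\sigma^n_z$, and (R1) to their mass. This gives $|N_0-M|\le C\delta\|\cdot\|$, where $M(z)=\sigma_z^+(\Delta)$ is a permutation-invariant norm.

Put $\delta'=\delta\log^2n$. As long as $M/2\le N_t\le2\hat M$, estimate (B.2) keeps $\operatorname{diam}d_{t+1}$ bounded, and (A.2) gives $|N_{t+1}-\mathcal TN_t|\le C\delta'\|\cdot\|$. Monotonicity and homogeneity of $\mathcal T$ now give, by induction,
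$$(1-C\delta')^{t+1}\mathcal T^tM\le N_t\le(1+C\delta')^{t+1}\mathcal T^tM.$$
The induction runs up to $T_{\max}$, because $M\le\mathcal T^tM\le\hat M$ and $T_{\max}\delta'\le1/T_{\max}$.

Theorem 4.2 and (B.2) yield
$$d_T=M(e_1-e_2)\,\mathrm{tv}+O\bigl(T^{-1/(2\beta+5)}\bigr).$$
Since every label occurs, $\max\mathrm{tv}\ge1-4\delta$. Dividing by the diameter completes the proof. ∎

## Appendix C. Proofs of Theorems 5.1 and 6.1

Fix a sequence of dense graphs with the properties in Appendix A. The rest of the argument is deterministic. We treat both flows together, using the following parameters.

| $\Gamma$ | $\Lambda$ | $r$ | $\vartheta$ |
|---|---|---|---|
| $G$ | $\lambda$ | $\mu/\lambda$ | $0$ |
| $L(G)$ | $(1+\lambda)/2$ | $(1+2\mu)/(1+\lambda)$ | $1/(1+\lambda)$ |

In both theorems the hypothesis for convergence is $r<1$. From now on, $w_t$ and $d_t$ are rescaled by $\Lambda^{-t}$. When a function of two nodes is compared with a weight, it is evaluated at the ends of the edge.

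Let $m_u$ be uniform on the neighbors of $u$ in $G$, and let $s_u$ be uniform on the edges at $u$. Define metrics on $V$ by $\rho_0(u,v)=\mathbf 1_{u\ne v}$ and
$$\rho_{t+1}(u,v)=\begin{cases}\Lambda^{-1}W_{d_t}(m_u-m_v),&\Gamma=G,\\(2\Lambda)^{-1}W_{d_t}(s_u-s_v),&\Gamma=L(G).\end{cases}$$
In either case we are coupling $m_u$ with $m_v$. The pair $(y,y')$ costs $d_t(y,y')$ on $G$, and $d_t(uy,vy')$ on $L(G)$.

By (R4), all degrees are $(1+O(\delta))n\bar p$, and $\Gamma$ has combinatorial diameter at most three. The neighborhood measure of $uy$ in $L(G)$ is within $O(\delta)$ of $(s_u+s_y)/2$ in total variation. Hence
$$w_{t+1}=\rho_{t+1}+O(\delta\operatorname{diam}d_t).\tag{C.1}$$
For $u\ne v$, both $m_u-m_v$ and $s_u-s_v$ have total variation at least $c$. By induction, for each *fixed* $t$, the functions $\rho_t,w_t,d_t$ are bounded above and, off the diagonal, away from zero. In particular,
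$$w_t=(1+o(1))\rho_t\qquad(t\text{ fixed}).\tag{C.2}$$

### C.1 Barriers

Let $h(u,v)=f(X_u)+f(X_v)$, where $Rf=\mu f$. Note that $c\le h\le C$.

**Lemma C.1.** *Let $a,b\ge0$.*

1. *If $w_t\le a\,\mathrm{tv}+bh$, then $w_{t+1}$ and $\rho_{t+1}$ are at most $a'\,\mathrm{tv}+b'h$, where*
$$a'=a+Cb,\qquad b'=rb+C\delta(a+b).$$
2. *If $\Gamma=G$ and $w_t\ge bh$, then $w_{t+1}\ge(r-C\delta)bh$.*

*Proof.* Fix $u\ne v$, and put $\nu=m_u-m_v$ and $\Omega_u=\Omega(X_u,\cdot)$. By (R4), duality and Lemma 4.1,
$$W_{\mathrm{tv}}(\nu)=\lambda\,\mathrm{tv}(u,v)+O(\delta).$$
Every plan from $\nu^+$ to $\nu^-$ has the same $h$-cost, namely $\sum_y|\nu(y)|f(X_y)$. By (R4), this equals, up to $O(\delta)$,
$$\frac1{\bar p}\int\bigl[\Omega_u(1-\Omega_v)+\Omega_v(1-\Omega_u)\bigr]f\,d\pi=\mu h(u,v)+\frac1{\bar p}\int(\Omega_u-\Omega_v)^2f\,d\pi.\tag{C.3}$$
The last term lies between $0$ and $C\,\mathrm{tv}(u,v)$. Part 2 follows, since $w_t\ge bh$ implies $d_t\ge bh$ on all distinct pairs.

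For part 1, take a plan from $\nu^+$ to $\nu^-$ that is optimal for $\mathrm{tv}$.

On $G$, split the plan according to the labels of source and target, and apply (R2) to each piece. The new plan uses single edges, except for mass $O(|\mathcal Z|^2n^{-1/3})=O(\delta)$. Its $\mathrm{tv}$-cost changes by $O(\delta)$. Since $\operatorname{diam}d_t\le C(a+b)$,
$$\lambda\rho_{t+1}\le(\lambda a+Cb)\,\mathrm{tv}+\mu bh+C\delta(a+b).$$

On $L(G)$, the mass shared by $m_u$ and $m_v$ moves in one step from $uy$ to $vy$. This step has ends $u,v$. For a pair $(y,y')$ in the plan, use (R4) to choose a new common neighbor $y^*$ of $u,v$ with the label of $y$ or $y'$, whichever has the smaller value of $f$. Follow the path
$$uy,\quad uy^*,\quad vy^*,\quad vy'.\tag{C.4}$$
Its steps have ends $(y,y^*)$, $(u,v)$ and $(y^*,y')$. Its length is at most
$$(a\,\mathrm{tv}+bh)(u,v)+(a\,\mathrm{tv}+2bh)(y,y')+C\delta(a+b).$$
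Consequently,
$$(1+\lambda)\rho_{t+1}\le\bigl((1+\lambda)a+Cb\bigr)\mathrm{tv}+(1+2\mu)bh+C\delta(a+b).$$
The bound on $w_{t+1}$ follows from (C.1). ∎

The recursion for $(a,b)$ is an $O(\delta)$ perturbation of a triangular matrix with eigenvalues $1$ and $r$. Suppose that $\Gamma=G$ and $r>1$. Dividing the matrix by $r$ and using (A.3) gives $w_T\le Cr^T$ for $T\le T_{\max}$. Part 2 gives $w_T\ge cr^T$. **This proves Theorem 5.1(2).**

From now on, $r<1$. For bounded $a,b$, (A.3) shows that after $j\le T_{\max}$ steps the coefficients are at most
$$a+Cb+o(1)\qquad\text{and}\qquad r^jb+o(1).\tag{C.5}$$
Starting from $a=0$ at time zero, we obtain
$$\rho_t\le C\,\mathrm{tv}+Cr^t+o(1).\tag{C.6}$$

### C.2 Lipschitz Functions

Let $K$ be $\Lambda^{-1}$ times the transition matrix of $\Gamma$, and let $J=\vartheta I+(1-\vartheta)P/\lambda$. Lift a function $\phi$ on $V$ to $\Gamma$ by setting $U\phi=\phi$ on $G$, and $U\phi(uv)=\phi(u)+\phi(v)$ on $L(G)$.

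**Lemma C.2.** *There are constants $\varepsilon_j\to0$ such that, uniformly for $j\le T_{\max}$,*
$$J^j=\Pi+O(\varepsilon_j)+o(1),\qquad\|K^j\|\le C,\qquad K^jU\Pi=U\Pi+o(1).$$

*Proof.* Let $\bar x$ be the center of $\Delta$. For $u\ne v$, (R4) gives
$$nP^2(u,v)=\bar p^{-2}\int\Omega_u\Omega_v\,d\pi+O(\delta)=1+\lambda^2\varsigma^{-1}\langle X_u-\bar x,X_v-\bar x\rangle+O(\delta).$$
Diagonal entries of $P^2$ are $O(1/n)$. Thus $(P/\lambda)^2=\Pi+O(\delta)$. Also $(P/\lambda)\Pi=\Pi+O(\delta)$, by (R4) and (4.1).

By (A.3), $(P/\lambda)^i=\Pi+o(1)$ for $2\le i\le T_{\max}$. The binomial expansion of $J^j$ gives the first claim, with $\varepsilon_j=\mathbb P(\mathrm{Bin}(j,1-\vartheta)\le1)$. It also gives $J^j\Pi=\Pi+o(1)$. This settles the case of $G$, where $K=J$.

On $L(G)$, put $Yg(u)=s_u(g)/(2\Lambda)$. Then $K=UY+O(\delta)$ and $YU=J$. Since $(UY)^j=UJ^{j-1}Y$ and $(UY)^jU=UJ^j$, the remaining claims follow from (A.3). ∎

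### C.3 Symmetry

Fix a permutation $\tau$ of the communities. Call two tuples of nodes *similar* if the map from the first to the second is an isomorphism of induced subgraphs that acts on labels by $\tau$.

**Lemma C.3.** *For fixed $t$, $\rho_t(u',v')\le\rho_t(u,v)+o(1)$ uniformly over similar pairs $(u,v)$ and $(u',v')$.*

*Proof.* We use induction on $t$. The case $t=0$ is immediate.

A $d_t$-shortest path has a bounded number of steps. By (R4), a similarity defined on the nodes of its endpoints extends, one node at a time, to the whole path. By induction and (C.2), the image is longer by at most $o(1)$. So the inequality also holds for $d_t$, on similar pairs of vertices of $\Gamma$.

Take an optimal coupling of $m_u$ and $m_v$ for $\rho_{t+1}(u,v)$. Discard the mass $O(1/n)$ involving $u$ or $v$. The *type* of any other node consists of its label and its adjacencies to $u,v$. By (R4), each type has $1+O(\delta)$ times as many nodes as the corresponding type for $u',v'$.

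Split the coupling by the types of $y$ and $y'$, and by whether they are equal, adjacent, or neither. Multiply the mass of each piece by $1-C\delta$, and spread its two marginals uniformly over the corresponding types for $u',v'$. Couple them by the identity in the first case, and by (R2) in the other two.

There are $O(|\mathcal Z|^2)$ pieces, so the result is a partial coupling of $m_{u'}$ and $m_{v'}$ of mass $1-O(\delta)$. For each pair $(\tilde y,\tilde y')$ that it uses, $(u',v',\tilde y,\tilde y')$ is similar to every $(u,v,y,y')$ in the piece it replaces. Complete the coupling arbitrarily. Its cost exceeds the original cost by at most $o(1)$. ∎

### C.4 Convergence

It suffices to show that every subsequence has a further subsequence along which the conclusions hold. By (C.6), the seminorms $N_{\rho_t}$ are uniformly bounded. Pass to a subsequence along which $N_{\rho_t}\to N_t$ for every fixed $t$. In Steps 1–3, times are fixed before $n\to\infty$, and $C$ does not depend on them.

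*Step 1: an upper bound.* Let $\phi$ be 1-Lipschitz for $\rho_t$. By (C.6), the $C$-Lipschitz function
$$\psi(x)=\min_y\bigl(\phi(y)+C\|x-X_y\|\bigr)$$
satisfies $|\psi(X_y)-\phi(y)|\le Cr^t+o(1)$. Apply (R1), (R4) and (4.1) to $\psi$, and take the supremum over $\phi$. This gives
$$W_{\rho_t}(m_u-m_v)\le\lambda N_t[u,v]+Cr^t+o(1).$$

If $y^*$ has the label of $y$, then (C.6) and the triangle inequality give
$$\rho_t(y,y^*)+\rho_t(y^*,y')\le\rho_t(y,y')+Cr^t+o(1).$$
On $G$, route each pair $(y,y')$ through such a common neighbor. On $L(G)$, use the path (C.4) with such a node $y^*$. By (C.2), in both cases
$$\rho_{t+1}\le\vartheta\rho_t+(1-\vartheta)N_t[\cdot]+Cr^t+o(1).\tag{C.7}$$

*Step 2: a lower bound.* If $\phi$ is 1-Lipschitz for $\rho_t$, then $U\phi$ is $(1+o(1))$-Lipschitz for $d_t$, by (C.2). Testing the definition of $\rho_{t+1}$ against $U\phi$ shows that $J\phi$ is $(1+o(1))$-Lipschitz for $\rho_{t+1}$.

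Iterate $j$ times and apply Lemma C.2, using $\operatorname{osc}\phi\le C$. Since $\Pi\phi(u)-\Pi\phi(v)=\sigma^n_{X_u-X_v}(\phi)$, the supremum over $\phi$ gives
$$\rho_{t+j}\ge N_t[\cdot]-C\varepsilon_j-o(1).\tag{C.8}$$

*Step 3: the limit.* By (C.8) and (A.1), $N_{t+j}\ge N_t-C\varepsilon_j\|\cdot\|$. Hence $N_t$ converges to $N_\infty=\sup_tN_t$, uniformly on bounded sets. Since $\rho_0\ge\mathrm{tv}$, we have $N_\infty\ge N_0\ge\|\cdot\|$, so $N_\infty$ is a norm.

As $\vartheta<1$ and $r<1$, estimates (C.7) and (C.8) imply
$$\lim_{t\to\infty}\limsup_{n\to\infty}\max_{u,v}\bigl|\rho_t(u,v)-N_\infty[u,v]\bigr|=0.$$
By (A.2), $N_\infty=\mathcal TN_\infty$. By Lemma C.3, (R4) and (A2), $N_\infty$ takes the same value $a\ge1$ on every root. Theorem 4.2 now gives $N_\infty=a\|\cdot\|$.

*Step 4: growing times.* Given $\varepsilon>0$, fix $t$ such that $|\rho_t-a\,\mathrm{tv}|\le\varepsilon$ for all large $n$. Let $t\le T\le T_{\max}$. By (C.2) and (C.5),
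$$w_T\le a\,\mathrm{tv}+C\varepsilon+o(1).$$
On $G$, the same bound holds for $d_T(u,v)$ on all pairs, by passing through a common neighbor with the label of $u$.

For the lower bound, let $g\in[0,1]^k$. The function
$$\phi(u)=\min_y\bigl(a\langle g,X_y\rangle+\rho_t(u,y)\bigr)$$
is 1-Lipschitz for $\rho_t$, and lies within $\varepsilon$ of $\phi_0(u)=a\langle g,X_u\rangle$. By duality, $K$ maps $d_s$-Lipschitz functions to $d_{s+1}$-Lipschitz functions with no increase in the constant, at every time $s$. So $K^{T-t}U\phi$ is $(1+o(1))$-Lipschitz for $d_T$. By Lemma C.2, it equals $U\phi_0+O(\varepsilon)+o(1)$ modulo constants.

Since $\|z\|=\max_{g\in[0,1]^k}\langle g,z\rangle$ on $H$, we obtain
$$d_T\ge a\,\mathrm{tv}-C\varepsilon-o(1).$$
This holds on all pairs in $G$, and on adjacent pairs in $L(G)$. Also $w_T\ge d_T$ on edges.

Let $\varepsilon\to0$. For $T\to\infty$ with $T\le T_{\max}$, we get $w_T=a\,\mathrm{tv}+o(1)$ uniformly, and on $G$ also $d_T=a\,\mathrm{tv}+o(1)$. The maximum of $\mathrm{tv}$ over the ends of edges tends to one, so normalizing removes $a$. Finally, for $T+1\le T_{\max}$, the curvature $\kappa_T=1-\Lambda w_{T+1}/d_T$ tends to $1-\Lambda$ wherever $\mathrm{tv}$ is bounded away from zero. This proves Theorems 5.1(1) and 6.1. ∎
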